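\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\top}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\hat{\Lambda}}
\newcommand{\lb}{\bar{\Lambda}}
\newcommand{\lz}{\bar{\Lambda}_{0}}
\newcommand{\lmi}{\lambda_{\min}}
\newcommand{\tp}{\tilde{\phi}}
\newcommand{\one}{\mathbf{1}}

\title{Infinite-Horizon Offline Policy Evaluation with Linear Features:\\
One Hidden State Suffices for Hardness}
\author{Claude}
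\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit off-policy evaluation with discount rate $\gamma$ when the value
function is linear in $d$ known features. Chen, Scherrer and Bartlett proved
an exponential sample complexity lower bound in the regime $d\gamma^{2}>1$,
for feature covariance $(q/d)I_{d}$ with any $q\in[\gamma^{2},1]$. We give a
proof of a few lines, using a deterministic instance in which $d$ sampled
states all lead to one unsampled state. The conclusion is stronger: whenever
$0<q\le\min\{1,d\gamma^{2}\}$, every estimator has error at least
$1/(1-\gamma)$ with probability at least $1/2$ on one of two instances,
whatever the sample size. Both the error and the range of $q$ are optimal. We
also give a short proof, with smaller constants, of their upper bound under
low distribution shift.
\end{abstract}

\section{Introduction}\label{sec:intro}

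An offline learner has to judge a policy from a fixed log of transitions of a
Markov decision process (MDP). The log may miss many states, so the learner
must rely on some structure that links the states it has seen to those it has
not. A basic model of such structure is a value function that is linear in a
known feature map. In linear regression, a correct model together with a
well-conditioned feature covariance matrix guarantees accurate prediction. In
off-policy evaluation it does not
\citep{wang2020,amortila2020,zanette2021,chen2021}.

This paper gives simpler proofs of the two theorems of Chen, Scherrer and
Bartlett \citep{chen2021}. Our main subject is their lower bound. We write $d$
for the number of features and $\gamma$ for the discount rate.

\paragraph{Lower Bound}
When features lie in the unit ball, the smallest eigenvalue of their
covariance matrix has the form $q/d$ with $q\le1$. For $q=\gamma^{2}$, no
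amount of data suffices \citep{amortila2020}. Theorem~1 of \citep{chen2021}
reaches every $q\in[\gamma^{2},1]$ in the regime $d\gamma^{2}>1$, with a bound
that for $q>\gamma^{2}$ is finite and exponential in $d\gamma^{2}$. Its proof
arranges three groups of states in levels, amplifies a small bias in a noisy
reward from level to level, tunes a mixture distribution to obtain the
prescribed $q$, and applies a lower bound for testing the bias of a coin.

We dispense with all four steps. Send $d$ states with orthonormal features to
a common absorbing state, and give that state the average of their features
divided by $\gamma$. Dividing by $\gamma$ makes the value function linear for
every choice of the absorbing reward. Averaging brings the squared norm down
to $1/(d\gamma^{2})$, which is at most $1$ exactly when $d\gamma^{2}\ge1$. If
the absorbing state is never sampled, the data do not depend on its reward.
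The sample complexity is therefore infinite, even at $q=1$.

\paragraph{Upper Bound}
Theorem~2 of \citep{chen2021} bounds the error of Least-Squares Policy
Evaluation (LSPE) under low distribution shift. We derive it from a scalar
recursion for the error in the norm defined by the data. The argument uses
neither matrix powers nor the matrix Hoeffding inequality.

\paragraph{Paper Organization}
Section~\ref{sec:related} describes the work on which we build, and
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove the lower and upper bounds, and
Section~\ref{sec:conclusion} summarizes them.

\section{Related Work}\label{sec:related}

Wang, Foster and Kakade \citep{wang2020} showed that finite-horizon evaluation
can require a number of samples exponential in the horizon, despite linear
value functions and optimal feature coverage. They also analyzed LSPE under
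low distribution shift. Discounted versions of that analysis appear in
\citep{chen2021,wang2021}, and both expand the error in powers of a random
matrix. Perdomo et al.\ \citep{perdomo2022} later characterized when fitted
$Q$-iteration and least-squares temporal difference learning succeed, with a
lower bound for a class of linear estimators. Amortila et al.\
\citep{amortila2026} bound the error of the latter method through a coverage
parameter that accounts for the dynamics of the features.

Three earlier ideas lie behind our hard instance. The first is the two-state
example of Amortila, Jiang and Xie \citep{amortila2020}, in which a sampled
state with feature $\gamma$ leads to an unsampled absorbing state with feature
$1$. They pass to dimension $d$ by taking $d$ disjoint copies, which gives
$q=\gamma^{2}$. Our instance merges the $d$ absorbing states into one, and it
is their example when $d=1$ and $q=\gamma^{2}$. The second is a state whose
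feature is a scaled sum of orthogonal features. It is used in
\citep{wang2020,chen2021} to amplify values between levels.

The third is due to Zanette \citep{zanette2021}. He explained that the vectors
$\phi(s)-\gamma\phi(\bar{s})$, formed from sampled states $s$ and their
successors $\bar{s}$, can fail to span $\bR^{d}$ even when the $\phi(s)$ are
orthonormal, and that an optimal design can thus fail with infinite data. Our
instance is an explicit case of this phenomenon. His theorems address the more
demanding setting in which the queries may be chosen freely. They apply when
the number of queried pairs is below $1/\bP[|u_{1}|\ge\gamma]$, where $u$ is
uniform on the unit sphere of $\bR^{d}$. This threshold stays bounded as $d$
grows with $d\gamma^{2}$ fixed, whereas a nonsingular covariance matrix needs
$d$ pairs, so these theorems do not cover the whole regime of
\citep{chen2021}. What we add is the observation that $d+1$ states and one
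action settle that whole regime, and indeed the exact range of hard $q$.

For the upper bound, contraction in a norm weighted by the data is a classical
approach in the on-policy case \citep{tsitsiklis1997}. Controlling an empirical
covariance matrix by bounded differences is standard, and the Gaussian
averaging in Lemma~\ref{lem:event} follows Hsu, Kakade and Zhang
\citep{hsu2012}.

\section{Preliminaries}\label{sec:prelim}

Let $[N]\triangleq\{1,\dots,N\}$. The standard basis of $\bR^{d}$ is
$e_{1},\dots,e_{d}$, and $\one\triangleq\sum_{i}e_{i}$. We use
$\|\cdot\|_{2}$ for the Euclidean norm, $\|\cdot\|_{F}$ for the Frobenius
norm, and $\preceq$ for the positive semidefinite order.

\paragraph{Infinite-Horizon Reinforcement Learning}
An MDP $(\cS,\cA,P,R,\gamma)$ has states $\cS$, actions $\cA$, a transition
kernel $P$, reward distributions $R$ supported on $[-1,1]$, and a discount
rate $\gamma\in(0,1)$. For a policy $\pi$, the quantities $V^{\pi}(s)$ and
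$Q^{\pi}(s,a)$ are the expectations of the return
$\sum_{t\ge0}\gamma^{t}r_{t}$ from $s$ and from $(s,a)$, respectively. Both
lie in $[-H,H]$, where
\[
H\triangleq\frac{1}{1-\gamma}\,.
\]
An MDP with one action has only one policy. In that case $Q^{\pi}=V^{\pi}$,
and we drop $a$ and $\pi$ from the notation.

\paragraph{Linear Function Approximation}
The learner knows a map $\phi:\cS\times\cA\to\bR^{d}$. We make the same two
assumptions about it as \citep{chen2021}.

\begin{assumption}\label{assu:linear}
Each policy $\pi$ has a parameter $\theta^{\pi}\in\bR^{d}$ with
$Q^{\pi}(s,a)=\phi(s,a)^{\T}\theta^{\pi}$ for all $(s,a)$.
\end{assumption}

\begin{assumption}\label{assu:norm}
We have $\|\phi(s,a)\|_{2}\le1$ for all $(s,a)$.
\end{assumption}

\paragraph{Offline Reinforcement Learning}
The data are $N$ independent tuples $(s,a,r,\bar{s})$ with $(s,a)\sim\mu$,
$r\sim R(\cdot\mid s,a)$ and $\bar{s}\sim P(\cdot\mid s,a)$. An
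\emph{estimator} $\hat{V}$ of $V^{\pi}(s_{0})$ is a real-valued, possibly
randomized, function of the data. It may depend on $\phi$, $\gamma$, $\pi$,
$\mu$ and the target state $s_{0}$. The \emph{feature covariance matrix} is
\[
\Lambda\triangleq\bE_{(s,a)\sim\mu}\left[\phi(s,a)\phi(s,a)^{\T}\right].
\]
Its trace is at most $1$ by Assumption~\ref{assu:norm}, so its smallest
eigenvalue satisfies $\lmi(\Lambda)\le1/d$.

\section{Lower Bound}\label{sec:lower}

We state the result, explain why it contains the lower bound of
\citep{chen2021}, and then prove it.

\begin{thm}\label{thm:lower}
Let $d\ge1$ be an integer, $\gamma\in(0,1)$ and
$0<q\le\min\{1,d\gamma^{2}\}$. There are two deterministic one-action MDPs
$M_{-1}$ and $M_{1}$ that satisfy Assumptions~\ref{assu:linear}
and~\ref{assu:norm} and share their states, transitions and $d$-dimensional
features, together with a state $s_{0}$ and a distribution $\mu$ with
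$\Lambda=\frac{q}{d}I_{d}$, such that for every $N$ and every estimator
$\hat{V}$,
\[
\max_{r\in\{-1,1\}}\ \bP_{M_{r}}\left[\left|\hat{V}-V_{r}(s_{0})\right|
\ge\frac{1}{1-\gamma}\right]\ge\frac{1}{2}\,.
\]
Here $V_{r}$ is the value function of $M_{r}$.
\end{thm}

\begin{rem}[Sample complexity]\label{rem:recover}
Theorem~1 of \citep{chen2021} takes $b>1$, $q\in[\gamma^{2},1]$,
$\delta\in(0,1/4)$ and $d=L\lceil b/\gamma^{2}\rceil$ for a positive integer
$L$. It asserts that, over instances satisfying
Assumptions~\ref{assu:linear} and~\ref{assu:norm} with
$\lmi(\Lambda)\ge q/d$, the worst-case error is $\Omega(\eps_{N})$ with
probability at least $\delta$, where
\[
\eps_{N}\triangleq\sqrt{\frac{K}{N}}\,,\qquad
K\triangleq\frac{(1+\gamma)\,L\,b^{L}}{(q-\gamma^{2})(1-\gamma)\gamma^{2}}
\ln\frac{1}{8\delta(1-2\delta)}\,.
\]
Equivalently, accuracy $\eps$ with confidence $1-\delta$ requires
$\Omega(K/\eps^{2})$ samples, with $K=\infty$ if $q=\gamma^{2}$.

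These parameters satisfy $d\gamma^{2}\ge b>1\ge q$ and $\delta<1/2$, so
Theorem~\ref{thm:lower} applies. It gives error at least
$\min\{c\,\eps_{N},H\}$ with probability greater than $\delta$, for every
constant $c>0$. It also shows that no finite $N$ achieves any accuracy
$\eps<H$ with confidence $1-\delta$.
\end{rem}

\begin{rem}[Conventions]
Remark~\ref{rem:recover} reads the statement in \citep{chen2021} in the way it
is proved there, in two respects. First, the estimator is fixed before the
instance. The printed formula has the supremum outside the infimum, which
literally would let the estimator be the true value. Second, the error is
capped: their proof takes $\eps\le1/2$. Some cap is necessary, since the
estimator $\hat{V}=0$ never errs by more than $H$. Theorem~\ref{thm:lower}
attains this largest possible error.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The states of $M_{r}$ are $s_{0},s_{1},\dots,s_{d}$, and every state moves to
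$s_{0}$. The reward is $r$ at $s_{0}$ and $0$ elsewhere. Hence
$V_{r}(s_{0})=rH$ and $V_{r}(s_{i})=\gamma rH$ for $i\in[d]$. Let $\mu$ be
uniform on $\{s_{1},\dots,s_{d}\}$, and put
\[
\phi(s_{i})=\sqrt{q}\,e_{i}\quad(i\in[d])\,,\qquad
\phi(s_{0})=\frac{\sqrt{q}}{\gamma d}\,\one\,,\qquad
\theta_{r}=\frac{\gamma rH}{\sqrt{q}}\,\one\,.
\]
Then $\phi(s)^{\T}\theta_{r}=V_{r}(s)$ at every state, and
$\Lambda=\frac{q}{d}I_{d}$. The squared norms of the features are $q$ and
$q/(d\gamma^{2})$, both at most $1$.

In both MDPs, a sample is $(s_{i},0,s_{0})$ with $i$ uniform on $[d]$, so
$\hat{V}$ has the same law under both. One of the events $\{\hat{V}\le0\}$ and
$\{\hat{V}\ge0\}$ has probability at least $1/2$. The first forces an error of
at least $H$ in $M_{1}$, and the second does so in $M_{-1}$.
\end{proof}

The instance does not rely on a large parameter: for $q\ge\gamma^{2}$ we have
$\|\theta_{r}\|_{2}\le H\sqrt{d}$, the normalization used in \citep{wang2021}.
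Nor does it rely on an unsampled target, since the same argument gives error
$\gamma H$ at the sampled state $s_{1}$.

\section{Upper Bound}\label{sec:upper}

We now return to a general MDP, policy $\pi$ and target state $s_{0}$, and we
write the data as $(s_{i},a_{i},r_{i},\bar{s}_{i})$ for $i\in[N]$. Let
\[
\tp(s)\triangleq\bE_{a\sim\pi(\cdot\mid s)}\phi(s,a)\,,\qquad
\lb\triangleq\bE\left[\tp(\bar{s}_{1})\tp(\bar{s}_{1})^{\T}\right],\qquad
\lz\triangleq\tp(s_{0})\tp(s_{0})^{\T}.
\]
Then $V^{\pi}(s)=\tp(s)^{\T}\theta^{\pi}$ and $\|\tp(s)\|_{2}\le1$.

\begin{assumption}[Low distribution shift \citep{chen2021}]\label{assu:shift}
We have $\lb\preceq C\Lambda$ and $\lz\preceq C_{0}\Lambda$ for some
$C\in(0,1/\gamma^{2})$ and $C_{0}>0$.
\end{assumption}

One may instead define $\lb$ from $\phi(\bar{s},\bar{a})$ with
$\bar{a}\sim\pi(\cdot\mid\bar{s})$. By Jensen's inequality this can only
enlarge $\lb$, so our result covers that definition too.

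\begin{rem}
The instance of Theorem~\ref{thm:lower} lies on the boundary of
Assumption~\ref{assu:shift}. There, $\lb=\lz=\phi(s_{0})\phi(s_{0})^{\T}$ has
largest eigenvalue $q/(d\gamma^{2})$ and $\Lambda=\frac{q}{d}I_{d}$. The least
$C$ with $\lb\preceq C\Lambda$ is thus exactly $1/\gamma^{2}$.
\end{rem}

\begin{algorithm}[ht]
\caption{Least-Squares Policy Evaluation}\label{alg:lspe}
\begin{algorithmic}[1]
\State $\hat{\theta}_{0}\gets0$ and
$\lh\gets\lambda I_{d}+\sum_{i\in[N]}\phi(s_{i},a_{i})\phi(s_{i},a_{i})^{\T}$
\For{$t=1,\dots,T$}
\State $\hat{\theta}_{t}\gets\lh^{-1}\sum_{i\in[N]}\phi(s_{i},a_{i})
\bigl(r_{i}+\gamma\,\tp(\bar{s}_{i})^{\T}\hat{\theta}_{t-1}\bigr)$
\EndFor
\State \Return $\hat{V}_{T}(s_{0})\triangleq\tp(s_{0})^{\T}\hat{\theta}_{T}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{assu:linear}--\ref{assu:shift} hold. Fix
$\delta\in(0,1)$ and $\eta\in(0,1]$ with
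$\beta\triangleq\gamma\sqrt{C+\eta}<1$. Put $\ell\triangleq\ln(3/\delta)$,
choose $\lambda\ge\frac{3}{\eta}\sqrt{N\ell}$, and set
\[
A\triangleq\frac{4H^{2}(d+\ell)}{N}\,,\qquad
B\triangleq\frac{\lambda\|\theta^{\pi}\|_{2}^{2}}{N}\,.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:lspe} satisfies, for
all $T\ge0$,
\begin{equation}\label{eq:upper}
\left|\hat{V}_{T}(s_{0})-V^{\pi}(s_{0})\right|\le\sqrt{C_{0}}
\left(\frac{\sqrt{A}+\sqrt{B}}{1-\beta}+\beta^{T}\sqrt{H^{2}+B}\right).
\end{equation}
\end{thm}

\begin{rem}[The bounds of \citep{chen2021}]\label{rem:upper}
Their choice $\lambda=\frac{4\sqrt{2}}{\eta}\sqrt{N\ln(6d/\delta)}$ is
admissible. Squaring \eqref{eq:upper} and using
$(x+y)^{2}\le2x^{2}+2y^{2}$ twice gives
\[
\left(\hat{V}_{T}(s_{0})-V^{\pi}(s_{0})\right)^{2}\le
2C_{0}\left(\frac{2(A+B)}{(1-\beta)^{2}}+\beta^{2T}(H^{2}+B)\right).
\]
Next, take any $T$ with $\beta^{T}\le1/(2\sqrt{N})$. Since
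$H^{2}+B\le N(A+B)$ and $\sqrt{2}+\frac{1}{2}<2$, \eqref{eq:upper} gives
\[
\left|\hat{V}_{T}(s_{0})-V^{\pi}(s_{0})\right|\le
\frac{2\sqrt{C_{0}}}{1-\beta}\sqrt{A+B}\,.
\]
These are the two inequalities of their Theorem~2, with the constant $4$ in
$A$ in place of their $12$. For fixed $\gamma$, $C$, $C_{0}$ and $\eta$, the
smallest admissible $\lambda$ achieves accuracy $\eps$ with
$O\bigl(\max\{\|\theta^{\pi}\|_{2}^{4}\,\ell/\eps^{4},\,(d+\ell)/\eps^{2}\}\bigr)$
samples.
\end{rem}

\begin{rem}[The exact threshold]
Fix $\kappa\in(0,1/d]$. Under Assumptions~\ref{assu:linear}
and~\ref{assu:norm}, the promise $\lmi(\Lambda)\ge\kappa$ permits arbitrarily
accurate evaluation if and only if $\kappa>\gamma^{2}$. For
$\kappa\le\gamma^{2}$, apply Theorem~\ref{thm:lower} with $q=\kappa d$. The
other direction was observed in \citep{chen2021}. For $\kappa>\gamma^{2}$, we
have $\lb,\lz\preceq I_{d}\preceq\Lambda/\kappa$, so Theorem~\ref{thm:upper}
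applies with $C=C_{0}=1/\kappa$. Its bound is uniform over instances because
$\kappa\|\theta^{\pi}\|_{2}^{2}\le\bE_{\mu}[Q^{\pi}(s,a)^{2}]\le H^{2}$. Hence
the upper limit on $q$ in Theorem~\ref{thm:lower} cannot be raised.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Phi$ and $\bar{\Phi}$ be the $N\times d$ matrices with rows
$\phi(s_{i},a_{i})^{\T}$ and $\tp(\bar{s}_{i})^{\T}$, so that
$\lh=\Phi^{\T}\Phi+\lambda I_{d}$. Let $\xi\in\bR^{N}$ have entries
$\xi_{i}\triangleq r_{i}+\gamma V^{\pi}(\bar{s}_{i})-Q^{\pi}(s_{i},a_{i})$.

We use two textbook inequalities. By Hoeffding's lemma \citep{hoeffding1963},
a centered random variable $X$ confined to an interval of length $2h$
satisfies $\bE e^{tX}\le e^{t^{2}h^{2}/2}$ for all real $t$. By McDiarmid's
inequality \citep{mcdiarmid1989}, if a function $F$ of $N$ independent
variables changes by at most $2$ when one variable is replaced, then
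$\bP[F>\bE F+t]\le e^{-t^{2}/(2N)}$ for all $t\ge0$.

\begin{lem}\label{lem:event}
With probability at least $1-\delta$,
\[
N\Lambda\preceq\lh\,,\qquad
\bar{\Phi}^{\T}\bar{\Phi}\preceq(C+\eta)\lh\,,\qquad
\|\lh^{-1/2}\Phi^{\T}\xi\|_{2}^{2}\le NA\,.
\]
\end{lem}

\begin{proof}
Let $F\triangleq\|\Phi^{\T}\Phi-N\Lambda\|_{F}$. The matrix $\Phi^{\T}\Phi$
has mean $N\Lambda$ and is a sum of $N$ independent matrices of Frobenius norm
at most $1$. So $\bE F^{2}\le N$, and replacing one sample changes $F$ by at
most $2$. By McDiarmid's inequality and $\ell>1$, outside an event of
probability at most $\delta/3$,
\[
F\le\sqrt{N}+\sqrt{2N\ell}\le3\sqrt{N\ell}\le\eta\lambda\,.
\]
The same argument applies to $\|\bar{\Phi}^{\T}\bar{\Phi}-N\lb\|_{F}$. The
Frobenius norm dominates the spectral norm, so these two bounds give
\[
N\Lambda\preceq\Phi^{\T}\Phi+\eta\lambda I_{d}\preceq\lh\,,\qquad
\bar{\Phi}^{\T}\bar{\Phi}\preceq CN\Lambda+\eta\lambda I_{d}\preceq(C+\eta)\lh\,.
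\]

For the third claim, condition on all the pairs $(s_{i},a_{i})$. The $\xi_{i}$
are then independent, and they are centered by the Bellman equation. Each is
confined to an interval of length $2H$, as
$|r_{i}+\gamma V^{\pi}(\bar{s}_{i})|\le1+\gamma H=H$. Put
$z\triangleq H^{-1}\lh^{-1/2}\Phi^{\T}\xi$. For every $u\in\bR^{d}$,
Hoeffding's lemma and $\Phi^{\T}\Phi\preceq\lh$ yield
\[
\bE e^{u^{\T}z}\le e^{\|\Phi\lh^{-1/2}u\|_{2}^{2}/2}\le e^{\|u\|_{2}^{2}/2}\,.
\]
Take $u=g/\sqrt{2}$, where $g$ is an independent standard Gaussian vector in
$\bR^{d}$, and average over $g$:
\[
\bE e^{\|z\|_{2}^{2}/4}=\bE e^{g^{\T}z/\sqrt{2}}
\le\bE e^{\|g\|_{2}^{2}/4}=2^{d/2}\le e^{d}\,.
\]
By Markov's inequality,
$\bP[\|z\|_{2}^{2}>4(d+\ell)]\le e^{-\ell}=\delta/3$. A union bound over the
three exceptional events completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:event}. Let
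$\Delta_{t}\triangleq\hat{\theta}_{t}-\theta^{\pi}$ and
$x_{t}\triangleq\|\lh^{1/2}\Delta_{t}\|_{2}$, so that
\begin{equation}\label{eq:norm}
x_{t}^{2}=\|\Phi\Delta_{t}\|_{2}^{2}+\lambda\|\Delta_{t}\|_{2}^{2}\,.
\end{equation}
The vector of observed rewards equals
$\Phi\theta^{\pi}-\gamma\bar{\Phi}\theta^{\pi}+\xi$. Substituting it into the
update rule gives
\[
\lh\Delta_{t}=\Phi^{\T}\xi-\lambda\theta^{\pi}
+\gamma\Phi^{\T}\bar{\Phi}\Delta_{t-1}\,.
\]
Take the inner product with $\Delta_{t}$. The Cauchy--Schwarz inequality,
\eqref{eq:norm} and Lemma~\ref{lem:event} give
\begin{align*}
x_{t}^{2}&\le x_{t}\|\lh^{-1/2}\Phi^{\T}\xi\|_{2}
+\lambda\|\Delta_{t}\|_{2}\|\theta^{\pi}\|_{2}
+\gamma\|\Phi\Delta_{t}\|_{2}\|\bar{\Phi}\Delta_{t-1}\|_{2}\\
&\le x_{t}\left(\sqrt{NA}+\sqrt{NB}+\beta x_{t-1}\right).
\end{align*}
Thus $x_{t}\le\sqrt{NA}+\sqrt{NB}+\beta x_{t-1}$. Moreover
$x_{0}^{2}\le N(H^{2}+B)$ by \eqref{eq:norm}, because the entries of
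$\Phi\theta^{\pi}$ are values of $Q^{\pi}$. Iterating the recursion,
\[
\frac{x_{T}}{\sqrt{N}}\le\frac{\sqrt{A}+\sqrt{B}}{1-\beta}
+\beta^{T}\sqrt{H^{2}+B}\,.
\]
Finally, $\lz\preceq C_{0}\Lambda\preceq\frac{C_{0}}{N}\lh$ implies
\[
\left(\hat{V}_{T}(s_{0})-V^{\pi}(s_{0})\right)^{2}
=\Delta_{T}^{\T}\lz\Delta_{T}\le\frac{C_{0}}{N}\,x_{T}^{2}\,,
\]
and \eqref{eq:upper} follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One unsampled absorbing state accounts for the hard regime of
\citep{chen2021}. When $d\gamma^{2}\ge1$, its feature fits in the unit ball
even under the best possible coverage, and no sample size improves on the
worst-case error of the estimate $0$. The instance has distribution shift
coefficient exactly $1/\gamma^{2}$. Below that value, and provided the target
feature is covered, LSPE contracts in the norm defined by the data and
evaluates the policy accurately.

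\end{document}
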